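# Boosting for Reinforcement Learning with a Single Small Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

Brukhim, Hazan and Singh reduced reinforcement learning in large Markov decision processes to weak learning. For a weak learner with edge $\alpha$ and target accuracy $\varepsilon$, their booster returns a two-layer network of order $\alpha^{-2}\varepsilon^{-3}$ or $\alpha^{-2}\varepsilon^{-4}$ weak policies, depending on the access model. They asked whether a simpler aggregation is possible.

We show that one unweighted vote, thresholded and normalized, is enough. If the approximation error may grow by a factor $1+\beta$, the vote needs $\tilde O(1/\alpha^2\beta^2)$ members for a fixed horizon and action set. Its size is only polylogarithmic in $1/\varepsilon$ and in the distribution mismatch. With no growth in the approximation error, $\tilde O(1/\alpha^2\varepsilon^2)$ members suffice. Both bounds are optimal up to logarithms among all aggregation rules. For constant $\beta$, the method also uses fewer weak learner calls and fewer episodes than the original booster.

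## 1 Introduction

When a Markov decision process (MDP) has too many states to enumerate, one can search for a policy by solving a sequence of classification problems [8]. Boosting weakens this requirement: each problem need only be solved slightly better than by random guessing.

The main theorem of Brukhim, Hazan and Singh [2] makes this precise. Let $H=1/(1-\gamma)$ be the effective horizon and $\mathcal E$ the policy completeness error. Their policy has suboptimality at most $C_\infty H\mathcal E+\varepsilon$ in the episodic model, and at most $D_\infty H^2\mathcal E+\varepsilon$ given an exploratory reset distribution. Here $C_\infty$ and $D_\infty$ measure distribution mismatch.

That policy is expensive to run. With resets, choosing one action requires evaluating order $D_\infty^4/\alpha^2\varepsilon^4$ weak policies, arranged in two layers. Noiseless classification, by comparison, needs one majority vote of $O(\alpha^{-2}\log(1/\varepsilon))$ hypotheses [4]. In this paper we obtain a comparably small and simple predictor for reinforcement learning.

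### 1.1 Challenges and techniques

Three obstacles stand in the way.

(a) A rescaled average of weak policies can have negative entries, especially on states that have not yet been visited. The projection that repairs this in each round of [2] creates their second layer.

(b) A conservative update of size $\eta$ can send order $\eta$ probability to states where the weak learner promises nothing. This forces $\eta$ to shrink with $\varepsilon$.

(c) Subsampling $K$ voters perturbs action probabilities by about $1/(\alpha\sqrt K)$. An additive error analysis therefore needs $K\gtrsim 1/\alpha^2\varepsilon^2$.

For (a), we keep one running score and apply a scale-invariant activation to it. A new vote for an action then moves probability only toward that action, even if the old score was far outside the simplex.

For (b), the activation is exponential near zero, so probabilities change by small *factors*. This delays the effect of some votes, but we show that the total delay at each state is bounded.

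For (c), we discard actions whose sampled score is small. The resulting policy is dominated by a slight multiple of the original one. Since suboptimality is a nonnegative cost accumulated along trajectories, it too grows by only a small factor.

### 1.2 Our contributions

Theorem 4 answers the question on simpler aggregation from the conclusion of [2]. Theorem 5 shows that its ensemble size, $\tilde\Theta\big(1/\alpha^2(\beta+\varepsilon)^2\big)$ for fixed $H$ and $|A|$, is optimal.

| | [2], episodic | This work, episodic | [2], resets | This work, resets |
|---|---|---|---|---|
| Layers of aggregation | 2 | 1 | 2 | 1 |
| Ensemble size | $C_\infty^4/\alpha^2\varepsilon^3$ | $1/\alpha^2$ | $D_\infty^4/\alpha^2\varepsilon^4$ | $1/\alpha^2$ |
| Weak learner calls | $C_\infty^4/\alpha^2\varepsilon^3$ | $C_\infty^3/\alpha^2\varepsilon^2$ | $D_\infty^4/\alpha^2\varepsilon^4$ | $D_\infty^2/\alpha^2\varepsilon^2$ |

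*Table 1: Bounds for constant $\beta$, omitting $H$, $|A|$ and logarithms.*

Two qualifications apply. First, the savings in calls and episodes are for constant $\beta$. At $\beta=0$ the ensemble is still smaller than in [2], but training costs a larger polynomial. When $\mathcal E=0$, a constant $\beta$ loses nothing.

Second, as in [2], the assumptions concern the policies the booster itself can produce. Our class of such policies differs from theirs. Corollary 6 gives polylogarithmic size under their assumptions verbatim, though not a single layer.

### 1.3 Related work

Later work has concentrated on sample complexity. Ghai and Singh [5] improve it for two-action MDPs by replacing the inner booster of [2]. Their ensembles remain polynomial in $1/\varepsilon$. Variance reduction improves the sample complexity for exact oracles [1], and near-optimal sample bounds are known for agnostic boosting of classifiers [3].

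For exact oracles, Scherrer [11] compares the memory needed by policy iteration schemes. Under the coefficient $D_\infty$, Conservative Policy Iteration stores order $1/\varepsilon^2$ policies. The scheme PSDP$_\infty$ stores logarithmically many, but is non-stationary and loses a logarithmic factor in the approximation error. Sherman, Koren and Mansour [14] avoid storing mixtures through a second oracle call. We know of no earlier bound polylogarithmic in $1/\varepsilon$ for weak learners in the setting of [2].

Several ingredients are borrowed. The inner loop is the penalized Frank–Wolfe booster of Hazan and Singh [7], with a different penalty and no final projection. The activation smooths the normalization used in regret matching [6] by means of a Luxemburg norm. Limiting probability ratios is familiar from proximal policy optimization [12], and subsampling a vote from margin theory [10]. The lower bound adapts Freund's independent noisy voters [4].

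## 2 Preliminaries

**Notation.** Write $x_+$ and $x_-$ for the positive and negative parts of $x$, both nonnegative. Inequalities between vectors or functions are pointwise. Let $u$ be the uniform distribution on actions, and also the uniform policy. For a measure $q$ on states, write $qf=\sum_sq(s)f(s)$.

**Markov decision process.** The MDP has finite state and action sets $S,A$, rewards in $[0,1]$, discount $\gamma\in[0,1)$ and start distribution $d_0$. A policy $\pi$ has transition matrix $P^\pi$ and value functions $V^\pi,Q^\pi\in[0,H]$. Put
$$R^\pi=\sum_{k\ge0}(\gamma P^\pi)^k,\qquad d^\pi_\mu=\mu R^\pi/H,\qquad \Delta^\pi=V^*-V^\pi,$$
where $V^*$ is the value of an optimal policy $\pi^*$. The suboptimality of $\pi$ is $d_0\Delta^\pi$. The performance difference lemma [8] states that
$$V^{\pi'}-V^\pi=R^{\pi'}\big[(Q^\pi)^\top(\pi'-\pi)\big],\tag{1}$$
with the inner product taken over actions at each state.

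**Modes of accessing the MDP.** In the *episodic* model, rollouts start from $\mu=d_0$. In the *$\nu$-reset* model, they may also start from an exploratory distribution $\mu=\nu$.

### 2.1 Weak learning

We use the definition of [2], written for gains.

**Definition 1.** An *$\alpha$-weak learner* for a policy class $\Pi$ receives $m(\varepsilon,\delta)=\frac{\log|\mathcal W|}{\varepsilon^2}\log\frac1\delta$ independent examples $(s,\ell)\in S\times[0,1]^A$, where $|\mathcal W|$ is a complexity parameter. With probability $1-\delta$ it returns $h\in\Pi$ such that
$$\mathbb E\,\ell^\top(h(s)-u)\ \ge\ \alpha\max_{g\in\Pi}\mathbb E\,\ell^\top(g(s)-u)-\varepsilon .$$

The guarantee is required only on *natural* distributions. These have state marginal $d^\pi_\mu$ for some $\pi$ in the class $\mathbb V$ defined next.

## 3 Algorithm & Main Results

### 3.1 Policy aggregation

A *score* is a function $F=u+(\bar h-u)/\alpha$, where $\bar h$ is a finite mixture of policies in $\Pi\cup\{u\}$. Its coordinates sum to one at every state, and $\|F(s)_-\|_1\le1/\alpha-1$.

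**Definition 2 (Activations).** For small $\rho,\zeta>0$, let $\omega=\rho/(|A|\ln(1/\zeta))$ and
$$\varphi(x)=\omega\ln\big(1+\zeta(e^{x_+/\omega}-1)\big).$$
For $x\in\mathbb R^A$ with a positive coordinate, let $\theta(x)>0$ be the unique solution of $\sum_a\varphi(x_a/\theta)=1$. Define the probability vectors
$$\sigma(x)_a=\varphi\big(x_a/\theta(x)\big),\qquad \operatorname{cut}(x)\ \propto\ \big(x-3\rho\|x_+\|_1\,u\big)_+ .$$
Let $\mathbb V$ be the class of policies $\sigma(F)$, over all scores $F$ and parameters $\rho,\zeta$.

Training uses $\sigma$, and the final policy uses only $\operatorname{cut}$. For $c>0$ we have $\theta(cx)=c\,\theta(x)$ and $\sigma(cx)=\sigma(x)$. We assume exact real arithmetic, including for the monotone scalar equation defining $\theta$.

### 3.2 Main results

**Definition 3 (Completeness and mismatch).** Following [2], define
$$\mathcal E=\sup_{\pi\in\mathbb V}\min_{g\in\Pi}\mathbb E_{s\sim d^\pi_\mu}\Big[\max_aQ^\pi(s,a)-Q^\pi(s,\cdot)^\top g(s)\Big],$$
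$$C_\infty=\sup_{\pi\in\mathbb V}\big\|d^{\pi^*}_{d_0}/d^\pi_{d_0}\big\|_\infty,\qquad D_\infty=\big\|d^{\pi^*}_{d_0}/\nu\big\|_\infty .$$
Set $\mathcal C=C_\infty H$ in the episodic model and $\mathcal C=D_\infty H^2$ in the reset model.

The proof uses these suprema, and the weak learning assumption, only at the iterates $\pi_t$ below. All parameter values are listed in Appendix A.

**Algorithm 1: Single-Vote RL Boosting**

1. Set $F_0=u$.
2. For $t=0,\dots,T-1$, run Algorithm 2 on $\pi_t=\sigma(F_t)$ to obtain a score $G_t$, and set $F_{t+1}=(F_t+\eta G_t)/(1+\eta)$.
3. Estimate each $d_0V^{\pi_t}$, $t<T$, from $M'$ rollouts. Let $\hat t$ have the largest estimate.
4. Draw $h_1,\dots,h_K$ independently from the mixture defining $F_{\hat t}$, and return
$$\bar\pi=\operatorname{cut}\Big(u+\frac1\alpha\Big(\frac1K\sum_{k=1}^Kh_k-u\Big)\Big).$$

**Algorithm 2: Internal Boost**, with input $\pi$

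1. Set $G^{(0)}=u$.
2. For $n=1,\dots,N$:
   - Draw $M$ fresh pairs $(s,\hat Q)$ using $\pi$, as in Section 3.3.
   - Label each with $\ell=\big(\hat Q+\Lambda\min\{1,G^{(n-1)}(s)_-/\tau\}\big)/B$, coordinatewise, and call the weak learner to obtain $h$.
   - Set $G^{(n)}=\frac{n-1}{n+1}G^{(n-1)}+\frac2{n+1}\big(u+(h-u)/\alpha\big)$.
3. Return $G^{(N)}$.

**Theorem 4.** Let $\alpha,\beta,\varepsilon,\delta\in(0,1]$. In either access model, with probability $1-\delta$, Algorithm 1 returns a single vote of
$$K=\tilde O\left(\frac{|A|^2H^2}{\alpha^2\beta^2}\right)$$
policies that satisfies
$$d_0\Delta^{\bar\pi}\le(1+\beta)\,\mathcal C\mathcal E+\varepsilon.\tag{2}$$
Its costs, up to logarithmic factors, are:

| | Rounds $T$ | Weak learner calls | Episodes |
|---|---|---|---|
| Episodic | $\frac{C_\infty\lvert A\rvert H^2}{\beta^3}$ | $\frac{C_\infty^3\lvert A\rvert^2H^6}{\alpha^2\beta^5\varepsilon^2}$ | $\frac{C_\infty^5\lvert A\rvert^4H^{10}\log\lvert\mathcal W\rvert}{\alpha^4\beta^7\varepsilon^4}$ |
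| Resets | $\frac{\lvert A\rvert H^3}{\beta^4}$ | $\frac{D_\infty^2\lvert A\rvert^2H^9}{\alpha^2\beta^6\varepsilon^2}$ | $\frac{D_\infty^4\lvert A\rvert^4H^{15}\log\lvert\mathcal W\rvert}{\alpha^4\beta^8\varepsilon^4}$ |

The hidden factors are polylogarithmic in $|A|,H,\mathcal C$ and $1/(\alpha\beta\varepsilon\delta)$, and do not involve $|S|$.

For comparison, the episode bounds of [2] are $C_\infty^6|A|^4H^{11}\log|\mathcal W|/\alpha^4\varepsilon^5$ and $D_\infty^6|A|^4H^{18}\log|\mathcal W|/\alpha^4\varepsilon^6$.

The bound (2) is trivial when $\mathcal C\mathcal E>H$. Running the algorithm with $\max\{\beta,\varepsilon/(2H)\}$ and $\varepsilon/2$ therefore gives (2) for every $\beta\in[0,1]$, with
$$K=\tilde O\left(\frac{|A|^2H^2}{\alpha^2(\beta+\varepsilon/H)^2}\right).$$
This dependence on $\alpha,\beta,\varepsilon$ is optimal up to logarithms.

**Theorem 5.** Let $\alpha\le1/2$, $\beta\ge0$, $\varepsilon>0$ and $\chi=2\beta+6\varepsilon\le1$. There are a two-action MDP with $H=C_\infty=D_\infty=1$, a finite class $\Pi$, and an $\alpha$-weak learner valid on all distributions, with the following property. Let $h_1,\dots,h_K$ be any possible outputs of the learner. If $\bar\pi(s)$ is a function of $h_1(s),\dots,h_K(s)$ and satisfies (2), then
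$$K\ge\frac1{288\,\alpha^2\chi^2\ln(4/\chi)}.$$

Our last step also applies directly to the output of [2]. Let $\Gamma$ be Euclidean projection onto the simplex. Since $\Gamma$ ignores multiples of $u$, their output is a mixture of policies $\Gamma[F]$ with $F$ a score.

**Corollary 6.** Let $\pi$ be any such mixture. Without access to the MDP, one can build a policy $\bar\pi$ from $\tilde O(|A|^5H^4/\alpha^2\beta^4)$ of its weak policies such that, with probability $1-\delta$,
$$d_0\Delta^{\bar\pi}\le(1+\beta)\,d_0\Delta^\pi+\varepsilon .$$

### 3.3 Trajectory sampler

Draw independent $k,k'\ge0$, each equal to $j$ with probability $(1-\gamma)\gamma^j$. Follow $\pi$ from $\mu$ for $k$ steps, reaching $s$. Take a uniform action $a$, continue with $\pi$, and record the reward $r'$ received $k'$ steps after $(s,a)$. Return $s$ and $\hat Q=|A|Hr'\mathbf 1_a$.

Then $s\sim d^\pi_\mu$, $\mathbb E[\hat Q\mid s]=Q^\pi(s,\cdot)$ and $0\le\hat Q\le|A|H$. The expected episode length is $O(H)$. Similarly, $H$ times the reward at step $k$ of a rollout from $d_0$ is an unbiased estimate of $d_0V^\pi$ in $[0,H]$.

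## 4 Sketch of the analysis

Throughout, $\kappa$ is a small constant multiple of $\beta$, $\varepsilon_1=\varepsilon/(4\mathcal C)$ and $\mathcal E'=\mathcal E+\varepsilon_1$. Full proofs are in the appendices.

**Internal boosting.** The inner loop returns a score that is nearly greedy and nearly nonnegative on the current state distribution. At each state, define
$$v_t=\|(G_t)_-\|_1,\qquad g_t=\frac{(G_t)_+}{1+v_t},\qquad e_t=\max_aQ^{\pi_t}(\cdot,a)-(Q^{\pi_t})^\top g_t .$$
Thus $g_t$ is a policy and $\|G_t-g_t\|_1=2v_t$. Write $\mu_t=d^{\pi_t}_\mu$.

**Lemma 7.** With probability $1-\delta/3$, every $t<T$ satisfies $\mu_t[e_t+(H/\kappa)v_t]\le\mathcal E'$.

**From votes to policy improvement.** Adding $\eta G_t$ to the score acts like a conservative update with a state-dependent step $\lambda_t(s)$. This step may be zero in a given round. However, it is essentially an increment of $\ln\theta$, and $\theta$ stays within a factor $1+\rho$ of the positive mass of the score. The steps therefore average to about $\eta$. Summation by parts turns this into geometric convergence toward $\mathcal C\mathcal E'$.

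**Shrinking the vote.** Multiplicative domination preserves near-optimality.

**Lemma 8.** Fix a policy $\pi$. Let $\bar\pi$ be a random policy such that, for each $s$, $\bar\pi(s)\le e^{5\rho}\pi(s)$ with probability at least $1-\zeta$. Then, with probability $1-\delta/3$,
$$d_0\Delta^{\bar\pi}\le e^{10\kappa}d_0\Delta^\pi+\kappa\varepsilon_1 .$$

To apply this lemma, the sampled score need only be accurate to $\rho/|A|$. The reciprocal of that tolerance is logarithmic in $1/\varepsilon$.

## 5 Conclusions

A boosted policy can be a single vote whose size has the same order in $\alpha$ and $\varepsilon$, up to logarithms, as in noiseless classification. Some questions remain.

- What is the optimal dependence of the size on $H$ and $|A|$?
- Can the case $\beta=0$ be handled with $\tilde O(1/\alpha^2\varepsilon^2)$ calls, as in agnostic classification [9]?
- Can the thresholded vote be replaced by a deterministic plurality vote?

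## A Notation: List of Parameters

Let $\kappa=c_0\beta$, where $c_0\le1/100$ is a sufficiently small absolute constant. Constants hidden in $O(\kappa)$ are absolute and independent of $c_0$.

**Activation.**
$$\varepsilon_1=\frac{\varepsilon}{4\mathcal C},\qquad \zeta=\frac{\kappa\alpha\delta\varepsilon_1}{30H^3},\qquad L=\lceil H\ln(1/\zeta)\rceil,\qquad \rho=\frac\kappa L,\qquad \eta=\frac{\rho\omega}2 .$$
In particular, $\gamma^L\le\zeta$ and $\eta\le\rho\le\kappa/H$.

**Outer loop.** Let $U=C_\infty$ in the episodic model and $U=1/\rho$ in the reset model. Set
$$J=\Big\lceil\frac U{\kappa\eta}\Big\rceil,\quad T=J\lceil\ln(1/\zeta)\rceil,\quad M'=\Big\lceil\frac{32H^2}{\varepsilon^2}\ln\frac{6T}\delta\Big\rceil,\quad K=\Big\lceil\frac{|A|^2}{2\alpha^2\rho^2}\ln\frac{2|A|}\zeta\Big\rceil .$$

**Inner loop.**
$$\Lambda=H+\frac H\kappa,\quad B=|A|H+\Lambda,\quad \tau=\frac{\varepsilon_1}{2|A|\Lambda},\quad N=\Big\lceil\frac{16|A|\Lambda^2}{\alpha^2\varepsilon_1^2}\Big\rceil,\quad M=m\Big(\frac{\alpha\varepsilon_1}{4B},\frac\delta{3TN}\Big).$$

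The algorithm makes $TN$ calls and samples $T(NM+M')$ episodes. Substitution gives the costs in Theorem 4.

## B Analysis for Boosting with a Single Vote (Proof of Theorem 4)

We use three supporting facts, proved in Appendix C.

**Lemma 9 (Activation).** Let $x,x'$ have coordinate sums at least one.

1. $\|x_+\|_1/(1+\rho)\le\theta(x)\le\|x_+\|_1$, and $\sigma(x)\ge(x/\|x_+\|_1-\rho u)_+$. In particular, $1/\theta(x)\le1+\rho$.
2. If $x'\ge x$, then $\theta(x')\ge\theta(x)$ and $\theta(x')\sigma(x')\le\theta(x)\sigma(x)+x'-x$.
3. $|\theta(x)-\theta(x')|\le\|x-x'\|_1$ and $\frac12\|\sigma(x)-\sigma(x')\|_1\le(1+\rho)\|x-x'\|_1$.
4. If $x'=x+\eta g$ for a probability vector $g$, then $\sigma(x')\le e^\rho\sigma(x)+\zeta u$ and $\sigma(x)\le e^\rho\sigma(x')+\zeta u$.

**Lemma 10 (Change of policy).** For policies $\pi,\pi'$, let $z(s)=\|(\pi'(s)-e^{5\rho}\pi(s))_+\|_1$. For every $f\ge0$,
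$$R^{\pi'}f\le e^{5\kappa}R^\pi f+2H\|f\|_\infty(R^\pi z+\zeta).$$

**Lemma 11 (Thresholding).** If $x,\hat x$ have coordinate sum one and $\|\hat x-x\|_\infty\le\rho/|A|$, then $\operatorname{cut}(\hat x)\le e^{5\rho}(x/\|x_+\|_1-\rho u)_+$.

Condition on the event of Lemma 7, and put $\pi_T=\sigma(F_T)$. Write $\Delta_t,Q_t,R_t$ for the quantities associated with $\pi_t$, and $P_*=P^{\pi^*}$. The advantage of $\pi^*$ over $\pi_t$ is
$$a_t=Q_t^\top(\pi^*-\pi_t)=\Delta_t-\gamma P_*\Delta_t .$$
Its positive part satisfies $a_t^+\le\Delta_t\le H$.

**Step 1: progress in one round.** Define, at each state,
$$\theta_t=\theta(F_t),\qquad\theta_t'=\theta(F_t+\eta g_t),\qquad\lambda_t=1-\theta_t/\theta'_t\in[0,2\eta],$$
$$f_t=\lambda_ta_t^+,\qquad b_t=(1+\rho)e_t+3Hv_t,\qquad\xi_t=e^{5\kappa}R_tb_t+\kappa\varepsilon_1 .$$
We have $f_t\le2\eta H$, $b_t\le3H/\alpha$ and $\xi_t\le4H^2/\alpha$. Lemma 7 gives
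$$\mu\xi_t\le(1+O(\kappa))H\mathcal E',\qquad \mu_tv_t\le\kappa\mathcal E'/H.\tag{3}$$
We claim that
$$\Delta_t-\Delta_{t+1}+\eta\xi_t\ \ge\ \max\{f_t,\ e^{-5\kappa}R_tf_t\}\ \ge\ 0.\tag{4}$$

Consider the auxiliary policy $\pi'=\sigma(F_t+\eta g_t)$. By Lemma 9(2),
$$\pi'\le(1-\lambda_t)\pi_t+(1+\rho)\eta g_t.$$
Take the inner product with the nonnegative vector $\max_aQ_t(s,a)-Q_t(s,\cdot)$. Its inner product with $\pi_t$ is at least $a_t^+$, so
$$Q_t^\top(\pi'-\pi_t)\ge f_t-(1+\rho)\eta e_t .$$
By scale invariance, $\pi_{t+1}=\sigma(F_t+\eta G_t)$. Lemma 9(3) therefore gives $Q_{t+1}^\top(\pi'-\pi_{t+1})\le3\eta Hv_t$. Apply (1) to $(\pi',\pi_t)$ and to $(\pi',\pi_{t+1})$, and subtract:
$$\Delta_t-\Delta_{t+1}\ge R^{\pi'}f_t-\eta R^{\pi'}b_t .$$
By Lemma 9(4), Lemma 10 applies to $\pi_t$ and $\pi'$ in both directions with $z\le\zeta$. Hence
$$R^{\pi'}b_t\le e^{5\kappa}R_tb_t+12H^3\zeta/\alpha,\qquad R^{\pi'}f_t\ge e^{-5\kappa}R_tf_t-8\eta H^3\zeta .$$
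Also $R^{\pi'}f_t\ge f_t$. Since $20H^3\zeta/\alpha\le\kappa\varepsilon_1$, (4) follows.

**Step 2: the steps average to $\eta$.** Let $Z_t=\|(F_t)_+\|_1\ge1$, and put
$$y_t=\rho+\ln(\theta_t/Z_t)\in[0,\rho],\qquad w_t=\ln Z_t-\ln Z_{t+1}+3\eta v_t .$$
We have $w_t\ge0$, because
$$Z_{t+1}\le\frac{Z_t+\eta(1+v_t)}{1+\eta}\le Z_t(1+\eta v_t).$$
Lemma 9(3) gives $(1+\eta)\theta_{t+1}\le\theta_t'+2\eta v_t\le\theta_t'(1+3\eta v_t)$. Moreover, $\ln(\theta'_t/\theta_t)\le(\theta_t'/\theta_t)\lambda_t\le(1+2\eta)\lambda_t$. Together these yield
$$(1+2\eta)\lambda_t\ge\ln(1+\eta)+y_{t+1}-y_t-w_t.\tag{5}$$

**Step 3: summing over a window.** Let $\hat\gamma=\gamma$ in the episodic model and $\hat\gamma=\gamma/(1-\rho)$ in the reset model. Define the measure
$$q=\sum_{k\ge0}\hat\gamma^kd_0P_*^k .$$
Its mass is $1/(1-\hat\gamma)\le2H$. Also $\hat\gamma qP_*=q-d_0$, so $\gamma qP_*\le q$. Our potential is
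$$\Phi_t=qa_t=\begin{cases}d_0\Delta_t&\text{(episodic)},\\(1-\rho)\,d_0\Delta_t+\rho\,q\Delta_t&\text{(resets)}.\end{cases}$$
In both cases $d_0\Delta_t\le\Phi_t\le2H$.

Fix $i\le T-J$. Unmarked sums below run over $i\le t<i+J$. Put $X=\Delta_i+\eta\sum\xi_t$. By (4) we have $|\Delta_{t+1}-\Delta_t|\le\Delta_t-\Delta_{t+1}+2\eta\xi_t$. Telescoping this inequality and (4) gives
$$\sum f_t\le X,\qquad\sum R_tf_t\le e^{5\kappa}X,\qquad\Delta_i+\sum|\Delta_{t+1}-\Delta_t|\le2X.\tag{6}$$
Since $0\le y_t\le\rho$, summation by parts gives
$$\sum(y_t-y_{t+1})a_t^+\le\rho\Big(\Delta_i+\sum(a_{t+1}-a_t)_+\Big).$$
Furthermore,
$$q(a_{t+1}-a_t)_+\le q(\Delta_{t+1}-\Delta_t)_++\gamma qP_*(\Delta_t-\Delta_{t+1})_+\le q|\Delta_{t+1}-\Delta_t| .$$
Multiply (5) by $a_t^+$, sum over the window, and integrate against $q$. The last three displays give
$$\ln(1+\eta)\sum\Phi_t\le(1+2\eta)\sum qf_t+2\rho\,qX+H\sum qw_t.\tag{7}$$

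For the final term, $\sum w_t\le\ln Z_i+3\eta\sum v_t$. By convexity of the negative part,
$$\ln Z_i\le\|(F_i)_-\|_1\le\sum_{t<i}\eta(1+\eta)^{t-i}v_t .$$
These weights sum to at most one, and $\eta J\ge1$. Hence
$$\sum qw_t\le4\eta J\max_{t<T}qv_t.\tag{8}$$

**Step 4: using coverage.** Let $Y=U\Phi_i+\eta J\mathcal C\mathcal E'$. We show that, in both models,
$$\sum qf_t\le(1+O(\kappa))Y,\qquad\rho\,qX=O(\kappa)Y,\qquad H\,qv_t=O(\kappa)\mathcal C\mathcal E'.\tag{9}$$

*Episodic model.* Here $q=Hd^{\pi^*}_{d_0}\le C_\infty H\mu_t=C_\infty d_0R_t$ for every $t<T$. By (3), $C_\infty d_0X\le(1+O(\kappa))Y$. The first bound in (9) now follows from (6), and the third from (3).

For the second, any $f\ge0$ with $\gamma P^\pi f\le f$ satisfies $R^\pi f\le Lf+H\zeta\|f\|_\infty$, by splitting the series at $L$. This applies to $\xi_t$ under $\pi_t$, by its definition. It applies to $\Delta_i$ under $\pi_i$, by optimality of $V^*$. Consequently,
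$$\rho\,qX\le\rho C_\infty\Big(d_0R_i\Delta_i+\eta\sum d_0R_t\xi_t\Big)\le\kappa C_\infty d_0X+5\eta JC_\infty H^3\zeta/\alpha=O(\kappa)Y .$$

*Reset model.* Splitting the series for $q$ at $L$ gives, for $f\ge0$,
$$qf\le(1-\rho)^{-L}\big(D_\infty H\,\nu f+2H\zeta\|f\|_\infty\big),$$
where $(1-\rho)^{-L}=1+O(\kappa)$. By (3), $q\xi_t\le(1+O(\kappa))\mathcal C\mathcal E'$. Also $q\Delta_i\le\Phi_i/\rho=U\Phi_i$. Thus $qX\le(1+O(\kappa))Y$, which with (6) proves the first two bounds.

Finally, $\nu\le H\mu_t$ implies $\nu v_t\le\kappa\mathcal E'$. Taking $f=v_t\le1/\alpha$ proves the third bound.

**Step 5: geometric convergence.** Substitute (8) and (9) into (7) and divide by $J\ln(1+\eta)$. Since $U\le\kappa\eta J$,
$$\min_{i\le t<i+J}\Phi_t\le(1+O(\kappa))\big(\kappa\Phi_i+\mathcal C\mathcal E'\big).$$
For small $c_0$, the coefficient of $\Phi_i$ is at most $2\kappa\le1/e$. Start at $i=0$ and apply this inequality $\lceil\ln(1/\zeta)\rceil$ times, each time moving $i$ to the minimizer. We obtain some $t<T$ with
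$$d_0\Delta_t\le2H\zeta+(1+O(\kappa))\mathcal C\mathcal E'\le(1+O(\kappa))(\mathcal C\mathcal E+\varepsilon/4).$$

**Step 6: selection and subsampling.** By Hoeffding's inequality, with probability $1-\delta/3$ all value estimates are accurate to $\varepsilon/8$. Selecting $\hat t$ then loses at most $\varepsilon/4$.

At each fixed state, Hoeffding's inequality also shows that the sampled score is within $\rho/|A|$ of $F_{\hat t}$ in every coordinate, except with probability $2|A|e^{-2K\alpha^2\rho^2/|A|^2}\le\zeta$. In that case Lemmas 11 and 9(1) give $\bar\pi(s)\le e^{5\rho}\pi_{\hat t}(s)$. By Lemma 8 and a union bound, with probability $1-\delta$,
$$d_0\Delta^{\bar\pi}\le(1+O(\kappa))(\mathcal C\mathcal E+\varepsilon/2).$$
For small enough $c_0$, this implies (2). ∎

## C Proofs of Supporting Claims

### C.1 Internal boosting (Lemma 7)

Fix $t$ and condition on the past. Let $g^*\in\Pi$ attain the minimum in Definition 3 for $\pi_t$. Define $\psi$ by $\psi(0)=0$ and $\psi'(x)=-\min\{1,x_-/\tau\}$. This function is convex and $1/\tau$-smooth, vanishes on $[0,\infty)$, and satisfies $\psi(x)\ge x_--\tau/2$. Consider the concave objective
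$$\Psi(G)=\mathbb E\Big[\hat Q^\top G(s)-\Lambda\sum_a\psi(G(s,a))\Big].$$
Its derivative at $G^{(n-1)}$ in a direction $D$ is $B\,\mathbb E\,\ell^\top D(s)$.

The examples given to the weak learner have state marginal $\mu_t$ and gains in $[0,1]^A$. So all $TN$ calls succeed with probability $1-\delta/3$. On success, $\tilde h=u+(h-u)/\alpha$ satisfies
$$B\,\mathbb E\,\ell^\top(\tilde h-g^*)\ge-\varepsilon_1/4 .$$
Any two scores are within squared Euclidean distance $2/\alpha^2$ at each state. Let $r_n=\Psi(g^*)-\Psi(G^{(n)})-\varepsilon_1/4$. Smoothness and concavity give
$$r_n\le\frac{n-1}{n+1}r_{n-1}+\frac{4\Lambda}{\tau\alpha^2(n+1)^2}.$$
Multiplying by $n(n+1)$ and summing yields $r_N\le4\Lambda/(\tau\alpha^2N)\le\varepsilon_1/2$. Therefore
$$\Psi(G_t)\ge\Psi(g^*)-3\varepsilon_1/4\ge\mu_t\big[\max_aQ_t(\cdot,a)\big]-\mathcal E-3\varepsilon_1/4 .$$
On the other hand, $Q_t^\top G_t\le(1+v_t)Q_t^\top g_t\le Q_t^\top g_t+Hv_t$, so
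$$\Psi(G_t)\le\mu_t\big[Q_t^\top g_t-(\Lambda-H)v_t\big]+\varepsilon_1/4 .$$
Combining the two bounds proves the lemma. ∎

**Remark (reusing episodes).** Suppose, as in [5], that the weak learner works on all distributions and has outputs in a finite class $\mathcal W$. Algorithm 2 can then resample from one batch of $M_0$ episodes per round, and the bound on $r_N$ holds for the empirical objective $\hat\Psi$.

Each of the $|A|$ terms of this objective is $B$-Lipschitz in $G(s,a)$ and vanishes at zero. Each $G(\cdot,a)$, and $g^*(\cdot,a)$, lies in the convex hull of $|\mathcal W|+2$ functions bounded by $1/\alpha$. The Rademacher bound, with the contraction and Massart lemmas [13, Ch. 26], gives
$$|\hat\Psi-\Psi|=O\Big(|A|B\alpha^{-1}\sqrt{\ln(|\mathcal W|T/\delta)/M_0}\Big)$$
uniformly, in all rounds, with probability $1-\delta$. Making this at most $\kappa\varepsilon_1$ inflates $\mathcal E'$ by at most a factor $1+2\kappa$. In this stronger oracle model, the same small vote is thus learned from $\tilde O(\log|\mathcal W|/\alpha^2\varepsilon^2)$ episodes, with the other parameters fixed.

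### C.2 The activation (Lemma 9)

For $x>0$,
$$\varphi'(x)=1-(1-\zeta)e^{-\varphi(x)/\omega}\le\min\{1,\ \zeta+\varphi(x)/\omega\}.$$
Hence $\varphi$ is convex, nondecreasing and 1-Lipschitz, and $\ln(\varphi+\omega\zeta)$ is $1/\omega$-Lipschitz. The definition also gives $x_+-\rho/|A|\le\varphi(x)\le x_+$. Write $\theta=\theta(x)$ and $\theta'=\theta(x')$.

(1) Summing the last bounds at $x_a/\theta$ gives $\|x_+\|_1/\theta-\rho\le1\le\|x_+\|_1/\theta$. The bound on $\sigma$ follows from $\theta\le\|x_+\|_1$ and the lower bound on $\varphi$.

(2) Monotonicity of $\theta$ follows from that of $\varphi$. By the Lipschitz property, and then by convexity and $\varphi(0)=0$,
$$\theta'\varphi(x_a'/\theta')\le\theta'\varphi(x_a/\theta')+x_a'-x_a\le\theta\varphi(x_a/\theta)+x'_a-x_a .$$

(3) First let $x'\ge x$. Summing part (2) over actions bounds $\theta'-\theta$. Dividing it by $\theta'$ gives $\sigma(x')-\sigma(x)\le(1+\rho)(x'-x)$, which bounds the total variation distance. In general, pass through the coordinatewise maximum $x''$, using $\|x''-x\|_1+\|x''-x'\|_1=\|x-x'\|_1$.

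(4) Let $p=(x_a)_+/\theta\le1+\rho$ and $p'=(x'_a)_+/\theta'$. Then
$$p'-p\le\eta/\theta\le2\eta,\qquad p-p'\le p(\theta'-\theta)/\theta'\le(1+\rho)^2\eta\le2\eta .$$
Since $2\eta=\rho\omega$, the numbers $\varphi(p)+\omega\zeta$ and $\varphi(p')+\omega\zeta$ are within a factor $e^\rho$. Finally, $(e^\rho-1)\omega\le1/|A|$. ∎

### C.3 Change of policy (Lemmas 10 and 8)

For $f\ge0$ we have $P^{\pi'}f\le e^{5\rho}P^\pi f+\|f\|_\infty z$. By induction,
$$(P^{\pi'})^kf\le e^{5\rho k}\Big((P^\pi)^kf+\|f\|_\infty\sum_{j<k}(P^\pi)^jz\Big).$$
Multiply by $\gamma^k$ and sum over $k<L$, where $e^{5\rho k}\le e^{5\kappa}\le2$. The terms with $k\ge L$ contribute at most $H\zeta\|f\|_\infty$. This proves Lemma 10.

For Lemma 8, let $c^\pi=V^*-(Q^{\pi^*})^\top\pi\in[0,H]$. By (1), $\Delta^\pi=R^\pi c^\pi$. Define $z$ for the pair $\pi,\bar\pi$. Since $V^*(s)-Q^{\pi^*}(s,a)\in[0,H]$, we have $c^{\bar\pi}\le e^{5\rho}c^\pi+Hz$. Lemma 10 now gives
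$$\Delta^{\bar\pi}\le e^{10\kappa}\Delta^\pi+4H^2(R^\pi z+\zeta).$$
By hypothesis, $\mathbb Ez(s)\le\zeta$ for each $s$. Markov's inequality gives $d_0R^\pi z\le3H\zeta/\delta$ with probability $1-\delta/3$. The additive term is then at most $16H^3\zeta/\delta\le\kappa\varepsilon_1$. ∎

### C.4 Thresholding (Lemma 11 and Corollary 6)

Let $Z=\|x_+\|_1\ge1$ and $\hat Z=\|\hat x_+\|_1\ge(1-\rho)Z$. Then
$$\hat x-3\rho\hat Zu\le x+\rho Zu-3\rho(1-\rho)Zu\le x-\rho Zu .$$
The normalizer in $\operatorname{cut}(\hat x)$ is at least $(1-3\rho)\hat Z\ge(1-4\rho)Z\ge e^{-5\rho}Z$. This proves Lemma 11.

For Corollary 6, set the parameters with $\mathcal C=1$. Draw $\tilde O(|A|^2/\rho^2)$ components $\Gamma[F]$ from the mixture $\pi$. Replace each selected score by one built from $\tilde O(|A|^3/\alpha^2\rho^2)$ sampled members. By Hoeffding's inequality, at each fixed state both of the following hold with probability $1-\zeta$:

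- The average of the selected components is within $\rho/(2|A|)$ of $\pi$ in every coordinate.
- Every replaced score moves by at most $\rho/(2|A|^{3/2})$ per coordinate, hence by at most $\rho/(2|A|)$ in Euclidean norm.

Since $\Gamma$ is nonexpansive, the average $\hat x$ of the new components satisfies $\|\hat x-\pi\|_\infty\le\rho/|A|$ at that state. Lemma 11 gives $\operatorname{cut}(\hat x)\le e^{5\rho}\pi$ there. Apply Lemma 8 to $\bar\pi=\operatorname{cut}(\hat x)$. ∎

## D Lower Bound on Ensemble Size (Proof of Theorem 5)

**The instance.** Take $\gamma=0$, $A=\{0,1\}$ and $\nu=d_0$. A state is a pair $(z,x)\in\{0,1\}\times[0,1]^n$, and the reward is $\mathbf 1[a=z]$. Under $d_0$, $z=1$ with probability $1/3$. Put
$$p_z=(1-\alpha)/2+\alpha\chi z\in[1/4,3/4].$$
Given $z$, let $x$ be a uniformly random permutation of a fixed vector with mean $p_z$ and at most one entry outside $\{0,1\}$.

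Let $h^j$ play action 1 with probability $x_j$, and let $g$ play it with probability $\chi z$. Take $\Pi=\{g,u,h^1,\dots,h^n\}$.

**The weak learner.** At every state, $\frac1n\sum_jh^j-u=\alpha(g-u)$. So on any distribution, the best of $u,h^1,\dots,h^n$ gains at least an $\alpha$ fraction of the best gain over $u$ available in $\Pi$. Empirical maximization over these $n+1$ policies is therefore an $\alpha$-weak learner with $\log|\mathcal W|=O(\log n)$.

**The required value.** The optimal value is 1, and $g$ shows that $\mathcal E\le(1-\chi)/3$. Thus (2) requires value at least
$$\tfrac23+\tfrac{\chi-\beta}3-\varepsilon=\tfrac23+\tfrac\chi6 .$$

**The attainable value.** Suppose $K<1/(288\alpha^2\chi^2\ln(4/\chi))$. The policy $\bar\pi$ sees at most $K$ coordinates of $x$. Given $z$, the law of any $K$ distinct coordinates tends in total variation to $P_z=\mathrm{Bernoulli}(p_z)^{\otimes K}$ as $n\to\infty$. So, uniformly over $\bar\pi$, its value is at most
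$$\tfrac23+\tfrac13\sum_y\big(P_1(y)-2P_0(y)\big)_++o(1)\ \le\ \tfrac23+\tfrac13P_1\big[P_1>2P_0\big]+o(1).$$
Under $P_1$, the log-likelihood ratio is a sum of $K$ independent terms. Each has absolute value at most $4\alpha\chi$ and mean at most $\alpha^2\chi^2/(p_0(1-p_0))\le6\alpha^2\chi^2$. The total mean is below $\ln2-1/3$. Hoeffding's inequality gives
$$P_1[P_1>2P_0]\le\exp\big(-1/(288K\alpha^2\chi^2)\big)<\chi/4 .$$
The value is therefore at most $2/3+\chi/12+o(1)$. For large $n$, this contradicts (2). ∎
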